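# Exponential Turnpike for Trained Mean-Field Transformers by Switching Off Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a noisy mean-field Transformer, attention pulls tokens toward a cluster, while a trained feedforward network (FFN) may push them away from it. Isobe, Inoue and Imaizumi (2026) proved that optimal token distributions stay exponentially close in energy to a clustered state away from the first and last layers. Their proof passes through the optimality system and a detailed description of the low-energy set. We give a short, self-contained proof that needs neither. The energy landscape is handled by a pointwise bound on the attention kernel and a local contraction of the Gibbs map. Optimality is then tested against a competitor whose FFN is switched off on a block of layers. The argument covers every depth, requires only a Lipschitz loss, and dispenses with one of the two original smallness conditions.

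## 1 Introduction

Mean-field models describe a Transformer through the evolution of its token distribution across layers (Sander et al., 2022; Geshkovski et al., 2025). For symmetric attention this evolution is a gradient flow whose energy favors clusters. Isobe, Inoue and Imaizumi (2026), cited below as [III], added a trainable FFN to the noisy version of this flow. Their main result, [III, Theorem 3.9], bounds the excess energy of every optimal trajectory of depth $T$ at layer $t$ by $C(e^{-at}+e^{-a(T-t)})$.

Their proof, the only one we know, has three parts.

- It analyzes the energy through moment expansions, operator estimates along chords, and a Polyak–Łojasiewicz (PL) inequality in an $L^\infty$ density chart.
- It shows that optimal trajectories enter this chart and remain there, using the topology of sublevel sets and a heat-kernel parametrix.
- It differentiates the control-to-state map, derives the adjoint equation, and proves that the adjoint state decays.

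This raises the following question.

> **Q.** *Can the turnpike bound be obtained directly from the stability of the forward dynamics?*

We show that it can, in three steps.

1. In §3.1, we bound the distance to a minimizer by the energy dissipation. The distance is measured in a weak norm, and the bound holds on the whole relevant sublevel set. Hence there is no chart to enter.
2. In §3.2, one energy estimate shows that the dynamics forgets changes of the parameters exponentially fast.
3. In §3.3, we switch off the optimal FFN on the layers $(1,t)$. If its squared norm there is $F$, this saves a multiple of $F$ in the penalty and raises the loss by at most $Ce^{-a(T-t)/2}\sqrt F$. Thus $F\le Ce^{-a(T-t)}$, and the theorem follows.

No result of [III] is invoked. The ideas taken from that paper and from others are identified in Section 4. Appendix A contains all deferred proofs.

**Notation.** Let $d\ge2$, let $\mathbb S\subset\mathbb R^d$ be the unit sphere, and let $\omega$ be its uniform probability measure. The operators $\nabla$, $\operatorname{div}$ and $\triangle$ are those of $\mathbb S$. The set $\mathcal P$ of probability measures on $\mathbb S$ carries the narrow topology and is compact. For a matrix, $|W|$ is the Frobenius norm. Constants $C$ may change from line to line. They never depend on $t$, on $T$, or on the particular parameter path.

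## 2 Framework and problem setting

### 2.1 Token dynamics

Fix a symmetric matrix $A$ and a noise level $\varepsilon>0$. For a finite signed measure $\nu$, put
$$K(x,y)=e^{\langle x,Ay\rangle},\qquad K\nu(x)=\int K(x,y)\,d\nu(y),\qquad \|\nu\|_K^2=\int K\nu\,d\nu .$$

As in [III, Assumption 3.3], the FFN is linear in its parameter $W\in\mathbb R^{d\times p}$. Given a smooth feature map $\sigma:\mathbb R^d\to\mathbb R^p$, we write
$$u_W(x)=(I-xx^\top)W\sigma(x),\qquad C_\sigma=\tfrac12\|\sigma\|_{L^\infty(\mathbb S)}^2 .$$

For $W\in L^2(0,T;\mathbb R^{d\times p})$, the token distribution solves
$$\partial_t\mu_t=\varepsilon\triangle\mu_t-\operatorname{div}\big(\mu_t(\nabla K\mu_t+u_{W_t})\big),\qquad \mu_t|_{t=0}=\mu_0. \tag{2.1}$$
The drift is Lipschitz in $x$ and in $\mu$, with constants integrable in time. By classical McKean–Vlasov theory (see Chaintron and Diez, 2022), there is a unique weak solution $\mu^W\in C([0,T];\mathcal P)$.

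### 2.2 Training as optimal control

Let $\ell:\mathcal P\to\mathbb R$ be continuous, let $\operatorname{osc}\ell=\sup\ell-\inf\ell$, and let $\lambda_{\rm reg}>0$. An *optimal pair* $(\mu^*,W^*)$ consists of a global minimizer $W^*$ of
$$J(W)=\ell(\mu_T^W)+\frac{\lambda_{\rm reg}}2\|W\|_{L^2(0,T)}^2$$
and its trajectory $\mu^*=\mu^{W^*}$.

## 3 Main mathematical results

Let $\operatorname{Ent}(\rho\omega)=\int\rho\log\rho\,d\omega\ge0$, with $\operatorname{Ent}=+\infty$ on measures without a density. The energy and the energy gap are
$$E_\varepsilon(\mu)=\varepsilon\operatorname{Ent}(\mu)-\tfrac12\|\mu\|_K^2,\qquad \Delta_\varepsilon=E_\varepsilon-\min E_\varepsilon .$$
The minimum is attained, by compactness and lower semicontinuity. For $\mu=\rho\omega$ with $\rho\in C^1$, the dissipation is
$$D(\mu)=\int_{\{\rho>0\}}|\varepsilon\nabla\log\rho-\nabla K\mu|^2\,d\mu .$$

### 3.1 Landscape of the energy through the Gibbs map

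The following hypothesis is in force throughout.

**Assumption 3.1 (attention matrix).** In an orthonormal basis $(e_i)$, we have $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$.

Then $\|\cdot\|_K$ is a norm (see §A.1). Set
$$\Delta_0=\tfrac12\min\{\sinh\lambda_1,\ e^{\lambda_1}-e^{\lambda_2}\},\qquad \theta=\tfrac12\Big(1+\frac{\lambda_2}{\lambda_1}\Big)<1,\qquad m(\mu)=\int x_1\,d\mu .$$

The *Gibbs map* $\Gamma=\Gamma_\varepsilon$ sends $\mu$ to the probability measure proportional to $e^{K\mu/\varepsilon}\omega$. Expanding the relative entropy and the square gives, for $\mu,\nu\in\mathcal P$,
$$E_\varepsilon(\nu)=\varepsilon\operatorname{KL}(\nu\,|\,\Gamma\mu)-\tfrac12\|\nu-\mu\|_K^2+c(\mu), \tag{3.1}$$
where $c(\mu)$ does not depend on $\nu$. Comparing $\nu=\mu$ with $\nu=\Gamma\mu$ shows that $E_\varepsilon(\Gamma\mu)<E_\varepsilon(\mu)$ unless $\Gamma\mu=\mu$.

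Thus every minimizer $\bar\mu$ is a fixed point of $\Gamma$. In particular, it has a smooth positive density and is stationary for (2.1) with $W=0$. Taking $\mu=\bar\mu$ in (3.1) and using $\log(1+h)\le h$, we also get
$$\Delta_\varepsilon(\nu)\le\varepsilon\operatorname{KL}(\nu\,|\,\bar\mu)\le\varepsilon\int h^2\,d\bar\mu\qquad\text{for }\nu=(1+h)\bar\mu\in\mathcal P. \tag{3.2}$$

**Proposition 3.2 (landscape below the barrier).** For every $\gamma\in(0,\Delta_0]$ there is $\bar\varepsilon=\bar\varepsilon(A,d,\gamma)>0$ with the following property. Let $0<\varepsilon<\bar\varepsilon$ and $\mathcal L=\{\Delta_\varepsilon\le\Delta_0-\gamma\}$. Then there are a minimizer $\bar\mu$ of $E_\varepsilon$ and a constant $C$ such that:

- **(i)** $m(\mu)\ne0$ for every $\mu\in\mathcal L$;
- **(ii)** $\|\mu-\bar\mu\|_K^2\le C\,D(\mu)$ for every $\mu\in\mathcal L$ with $m(\mu)>0$ and a $C^1$ density;
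- **(iii)** $\|v\bar\mu\|_K^2\le\theta\varepsilon\int v^2\,d\bar\mu$ for every $v\in L^2(\bar\mu)$ with $\int v\,d\bar\mu=0$.

The proof is in §A.1. The idea behind (ii) is a dichotomy. Near $\delta_{e_1}$, the map $\Gamma$ is a contraction. Every other point of $\mathcal L\cap\{m>0\}$ is moved by $\Gamma$ at least a fixed distance.

### 3.2 Stability of the forward dynamics

We first record two routine parabolic facts.

**Lemma 3.3 (smoothing and energy budget).** Let $\|W\|_{L^2(0,T)}\le R$.

- **(i)** For $t>0$, $\mu_t^W$ has a smooth density $\rho_t$, and $t\mapsto\rho_t$ is locally absolutely continuous on $(0,T]$ in every $C^k(\mathbb S)$. Moreover, $\|\rho_t\|_{C^1}\le M$ for $1\le t\le T$, where $M=M(\varepsilon,A,d,\sigma,R)$.
- **(ii)** If $\operatorname{Ent}(\mu_0)<\infty$, then for $0\le t\le T$,
$$\Delta_\varepsilon(\mu_t^W)+\frac14\int_0^tD(\mu_s^W)\,ds\le\Delta_\varepsilon(\mu_0)+\frac23C_\sigma R^2 .$$

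Now fix $\gamma$ and $\varepsilon<\bar\varepsilon(A,d,\gamma)$, and suppose that
$$\Delta_\varepsilon(\mu_0)+\tfrac23C_\sigma R^2\le\Delta_0-\gamma. \tag{3.3}$$
Then $m(\mu_0)\neq0$, and we choose the sign of $e_1$ so that $m(\mu_0)>0$. With $\bar\mu$ from Proposition 3.2, write
$$\mu_t^W=(1+h_t^W)\bar\mu,\qquad \|\cdot\|=\|\cdot\|_{L^2(\bar\mu)} .$$
Let $\kappa>0$ be the best constant in the Poincaré inequality $\kappa\operatorname{Var}_{\bar\mu}(f)\le\|\nabla f\|^2$, and put
$$a=(1-\theta)\,\varepsilon\kappa. \tag{3.4}$$

**Proposition 3.4 (exponential forgetting).** Assume (3.3). Let $W$ and $V$ have $L^2$ norm at most $R$ and agree on $(0,1)$. Then, for $1\le t\le T$,
$$\|h_t^W\|^2\le Ce^{-at}+C\int_1^te^{-a(t-s)}|W_s|^2\,ds, \tag{3.5}$$
$$\|h_t^W-h_t^V\|^2\le C\int_1^te^{-a(t-s)}|W_s-V_s|^2\,ds. \tag{3.6}$$

Both bounds come from one differential inequality for the difference of two solutions, proved in §A.2. Its error terms are integrable in time, so they do not have to be small.

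### 3.3 Exponential turnpike bound for optimal pairs

**Assumption 3.5 (energy threshold).** For a given $\gamma\in(0,\Delta_0]$,
$$\Delta_\varepsilon(\mu_0)+\frac{4C_\sigma}{3\lambda_{\rm reg}}\operatorname{osc}\ell\le\Delta_0-\gamma .$$

**Assumption 3.6 (Lipschitz loss).** For each $M$, the map $\rho\mapsto\ell(\rho\omega)$ is Lipschitz for the $L^2(\omega)$ norm on the set of probability densities with $\|\rho\|_{C^1}\le M$.

> **Theorem 3.7.** Suppose that Assumptions 3.1, 3.5 and 3.6 hold and that $0<\varepsilon<\bar\varepsilon(A,d,\gamma)$. Let $a>0$ be given by (3.4). There is a constant $C$ such that, for every $T>0$ and every optimal pair $(\mu^*,W^*)$,
> $$\Delta_\varepsilon(\mu_t^*)\le C\big(e^{-at}+e^{-a(T-t)}\big),\qquad 0\le t\le T .$$

**Proof.** From $J(W^*)\le J(0)$ we get $\|W^*\|_{L^2}^2\le R^2:=2\operatorname{osc}\ell/\lambda_{\rm reg}$. For this $R$, Assumption 3.5 is exactly (3.3). Lemma 3.3(ii) gives $\Delta_\varepsilon(\mu_t^*)\le\Delta_0$, which settles the case $t\le1$.

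Fix $t\in[1,T]$. Let $V$ vanish on $(1,t)$ and equal $W^*$ elsewhere, and put $F=\int_1^t|W_s^*|^2ds$. Since $\|V\|_{L^2}\le R$, both terminal densities obey the $C^1$ bound of Lemma 3.3(i). Using in turn $J(W^*)\le J(V)$, Assumption 3.6 and (3.6), we obtain
$$\frac{\lambda_{\rm reg}}2F\le\ell(\mu_T^V)-\ell(\mu_T^*)\le C\|h_T^V-h_T^{W^*}\|\le Ce^{-a(T-t)/2}\sqrt F .$$
Hence $F\le Ce^{-a(T-t)}$. By (3.2) and (3.5),
$$\Delta_\varepsilon(\mu_t^*)\le\varepsilon\|h_t^{W^*}\|^2\le C(e^{-at}+F)\le C\big(e^{-at}+e^{-a(T-t)}\big).\qquad\square$$

**Remark 3.8 (Theorem 3.7 contains [III, Theorem 3.9]).** The hypotheses on $A$ and on the FFN are the same in both theorems.

*Energy threshold.* Assumption 3.6 of [III] requires
$$\mathfrak E_{\max}:=\Delta_\varepsilon(\mu_0)+\frac{2C_\sigma}{\lambda_{\rm reg}}\operatorname{osc}\ell<\Delta_0,$$
together with a second inequality that we do not need. It implies our Assumption 3.5 with $\gamma=\Delta_0-\mathfrak E_{\max}$. The noise threshold of [III] depends on this same margin, called $\gamma_{\rm bar}$ in the proof of their Lemma 3.7. If $C_\sigma\operatorname{osc}\ell>0$, we may instead take $\gamma=2C_\sigma\operatorname{osc}\ell/(3\lambda_{\rm reg})$, which depends on neither $\varepsilon$ nor $\mu_0$.

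*Loss.* Assumption 3.8 of [III] requires $\ell$ to be $C^2$ on an $L^2(\omega)$-open set containing all Hölder probability densities. The $M$-Lipschitz probability densities form a convex, $L^2$-compact subset of that open set. The derivative of $\ell$ is bounded on this subset, so the mean value theorem gives our Assumption 3.6.

*Rate.* Our $a=\frac\varepsilon2(1-\lambda_2/\lambda_1)\kappa$ is the constant called $\kappa_{\rm lin}$ in [III]. The rate obtained there is at most $\kappa_{\rm lin}/4$.

**Remark 3.9 (the noise threshold cannot depend on $A$ and $d$ alone).** Suppose $\cosh\lambda_1\ge e^{\lambda_2}$, take $\ell=0$, and let $\mu_0$ minimize $E_\varepsilon$ among measures invariant under $x\mapsto-x$. Since $\Gamma$ preserves this symmetry, (3.1) gives $\Gamma\mu_0=\mu_0$. So $W^*=0$ and $\mu^*_t\equiv\mu_0$. Comparison with the symmetrization of $\bar\mu$ gives
$$\Delta_\varepsilon(\mu_0)\le\tfrac12\iint\sinh\langle x,Ay\rangle\,d\bar\mu\,d\bar\mu<\Delta_0 .$$
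However, $m(\mu_0)=0$, so $\Delta_\varepsilon(\mu_0)>0$ for all small $\varepsilon$ by Proposition 3.2(i). The turnpike bound therefore fails for these data.

## 4 Related Work, Limitations, and Discussion

**Relation to the original proof.** The theorem and the barrier $\Delta_0$ are due to [III]. So are several ideas that we reuse:

- the energy budget, and the sign of $m$ as a barrier between the wells;
- the convex weights in Lemma A.1, which appear there in an estimate for two-point measures;
- zero-noise limits supported on maximizers, and the extremal support point in Lemma A.2;
- the ratio $\lambda_2/\lambda_1$, obtained from Laplace's method;
- the Hessian norm in §A.2, which is applied there to the linearized equation.

Four changes shorten the proof. The pointwise kernel bound replaces the support-minimality and extreme-point arguments. One variance bound replaces the moment expansions, the chord estimate and the Hessian asymptotics. Integrability of $\|\mu_t-\bar\mu\|_K^2$ in time replaces the local PL inequality and the arguments for chart entry and persistence. Finally, comparing two nonlinear trajectories removes the adjoint analysis.

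**Relation to McKean–Vlasov stability.** The description of equilibria as fixed points of the Gibbs map is standard (Carrillo et al., 2020; Shalova and Schlichting, 2024). Monmarché and Reygner (2024) use this map to prove local dissipation inequalities in the presence of several equilibria. Proposition 3.2(ii) follows their approach, and (3.1) is the identity behind their Lemma 3 in the case of a quadratic energy. The distance induced by $\|\cdot\|_K$ is the maximum mean discrepancy (Gretton et al., 2012).

**Relation to turnpike theory.** Exponential turnpike estimates are often derived from the optimality system (Trélat and Zuazua, 2015; Cirant and De Bernardi, 2026). Esteve-Yagüe et al. (2022) instead construct competitors, using controllability and a running cost on the state. Neither is assumed here. Our competitor relies on (3.6), a form of incremental input-to-state stability (Angeli, 2002).

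**Limitations.** The threshold $\bar\varepsilon$ and the constant $C$ come from compactness and are not explicit. We treat only the turnpike theorem. The lower bound after one gradient step, [III, Proposition 3.5], is a separate result.

## 5 Conclusion

Below the energy barrier, the token dynamics forgets its parameters at an exponential rate. Parameters far from the output therefore have little effect on the loss while paying the full quadratic penalty, so at an optimum they are exponentially small in $L^2$. This alone yields the turnpike bound of Isobe, Inoue and Imaizumi.

## References

- D. Angeli (2002). A Lyapunov approach to incremental stability properties. *IEEE Trans. Automat. Control* 47.
- J. A. Carrillo, R. S. Gvalani, G. A. Pavliotis, A. Schlichting (2020). Long-time behaviour and phase transitions for the McKean–Vlasov equation on the torus. *Arch. Ration. Mech. Anal.* 235.
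- L.-P. Chaintron, A. Diez (2022). Propagation of chaos: a review of models, methods and applications. I. *Kinet. Relat. Models* 15.
- M. Cirant, N. De Bernardi (2026). The local turnpike property in mean field control and games with quadratic Hamiltonian. *ESAIM Control Optim. Calc. Var.* 32, 54.
- C. Esteve-Yagüe, B. Geshkovski, D. Pighin, E. Zuazua (2022). Turnpike in Lipschitz-nonlinear optimal control. *Nonlinearity* 35. arXiv:2011.11091.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet (2025). A mathematical perspective on Transformers. *Bull. Amer. Math. Soc.* 62.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola (2012). A kernel two-sample test. *J. Mach. Learn. Res.* 13.
- [III] N. Isobe, D. Inoue, M. Imaizumi (2026). Training-induced escape from token clustering in a mean-field formulation of Transformers. arXiv:2605.07772.
- P. Monmarché, J. Reygner (2024). Local convergence rates for Wasserstein gradient flows and McKean–Vlasov equations with multiple stationary solutions. arXiv:2404.15725.
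- M. Sander, P. Ablin, M. Blondel, G. Peyré (2022). Sinkformers: Transformers with doubly stochastic attention. *AISTATS*.
- A. Shalova, A. Schlichting (2024). Solutions of stationary McKean–Vlasov equation on a high-dimensional sphere and other Riemannian manifolds. arXiv:2412.14813.
- E. Trélat, E. Zuazua (2015). The turnpike property in finite-dimensional nonlinear optimal control. *J. Differential Equations* 258.

## Appendix A. Additional proofs

We use the classical Poincaré inequalities on the sphere:
$$\Big\|f-\int f\,d\pi\Big\|_{L^q(\pi)}\le C\|\nabla f\|_{L^q(\pi)},\qquad q\in\{1,2\},\quad f\in C^1(\mathbb S). \tag{A.1}$$
They hold for $\pi=\omega$. Hence they hold for every $\pi\in\mathcal P$ whose density lies between two positive constants, with $C$ depending only on those constants and on $d$.

### A.1 Proof for §3.1

#### A.1.1 The attention kernel

The map $\Phi(x)=\big((A^{1/2}x)^{\otimes n}/\sqrt{n!}\big)_{n\ge0}$ is smooth with values in the Hilbert sum of the tensor powers of $\mathbb R^d$, and $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$. Therefore
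$$\|\nu\|_K=\Big|\int\Phi\,d\nu\Big|,\qquad K\nu(x)=\Big\langle\Phi(x),\int\Phi\,d\nu\Big\rangle .$$
The vector $\int\Phi\,d\nu$ determines all moments of $\nu$, so $\|\cdot\|_K$ is a norm. The induced distance is narrowly continuous on the compact set $\mathcal P$, and thus metrizes it.

The triangle and Cauchy–Schwarz inequalities give
$$\|\nu\|_K\le e^{\lambda_1/2}|\nu|(\mathbb S),\qquad \|K\nu\|_{C^k}\le C_k\|\nu\|_K,\qquad |\nabla K\nu(e_1)|^2\le\lambda_2e^{\lambda_1}\|\nu\|_K^2. \tag{A.2}$$
For the last bound, let $\xi\perp e_1$ be a unit vector. Differentiating $K$ once in each variable gives $|\partial_\xi\Phi(e_1)|^2=e^{\lambda_1}\langle\xi,A\xi\rangle\le\lambda_2e^{\lambda_1}$.

Put $Q=e^{\lambda_1}-2\Delta_0$.

**Lemma A.1 (pointwise barrier).** For all $x,y\in\mathbb S$, we have $K(x,y)\le Q+2\Delta_0\,x_1y_1$.

**Proof.** The weights $w_\pm=(x_1\pm y_1)^2/4$ and $w_0=1-(x_1^2+y_1^2)/2$ are nonnegative and sum to one. Since $\lambda_jx_jy_j\le\lambda_2(x_j^2+y_j^2)/2$ for $j\ge2$,
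$$\langle x,Ay\rangle\le w_+\lambda_1+w_-(-\lambda_1)+w_0\lambda_2 .$$
By convexity of the exponential,
$$e^{\lambda_1}-K(x,y)\ge2w_-\sinh\lambda_1+w_0(e^{\lambda_1}-e^{\lambda_2})\ge2\Delta_0(2w_-+w_0)=2\Delta_0(1-x_1y_1).\qquad\square$$

#### A.1.2 The Gibbs map at small noise

**Lemma A.2 (approximate fixed points).** Let $\gamma>0$ and $\varepsilon_n\to0$. Suppose that $\mu_n\in\mathcal P$ satisfy
$$m(\mu_n)\ge0,\qquad \|\mu_n\|_K^2\ge Q+\gamma,\qquad \|\mu_n-\Gamma_{\varepsilon_n}\mu_n\|_K\to0 .$$
Then $\mu_n\to\delta_{e_1}$.

**Proof.** By compactness we may assume $\mu_n\to\nu$. Then $\Gamma_{\varepsilon_n}\mu_n\to\nu$, and $K\mu_n\to K\nu$ uniformly. For every $s>0$,
$$\Gamma_{\varepsilon_n}\mu_n\big(K\nu<\max K\nu-2s\big)\le\frac{e^{-(s-o(1))/\varepsilon_n}}{\omega(K\nu>\max K\nu-s)}\longrightarrow0 .$$
The set on the left is open, so it is $\nu$-null. Hence every $x\in\operatorname{supp}\nu$ maximizes $K\nu$. In particular, $\nabla K\nu(x)=0$, and Lemma A.1 gives
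$$Q<\|\nu\|_K^2=K\nu(x)\le Q+2\Delta_0\,x_1m(\nu).$$
Since $m(\nu)\ge0$, it follows that $x_1>0$ on $\operatorname{supp}\nu$.

Now choose $x\in\operatorname{supp}\nu$ with the smallest first coordinate. Then
$$0=\langle\nabla K\nu(x),e_1\rangle=\int K(x,y)\big(\lambda_1y_1-x_1\langle x,Ay\rangle\big)\,d\nu(y)\ge x_1(\lambda_1-|Ax|)\,K\nu(x).$$
Thus $|Ax|=\lambda_1$, which forces $x=e_1$. By the choice of $x$, we conclude that $\nu=\delta_{e_1}$. $\square$

**Lemma A.3 (variance bound and contraction).** There is $r>0$ such that the following holds for $0<\varepsilon\le r$, with $B=\{\mu\in\mathcal P:\|\mu-\delta_{e_1}\|_K\le r\}$. For all $\mu,\mu'\in B$ and every finite signed measure $\nu$,
$$\operatorname{Var}_{\Gamma\mu}(K\nu)\le\theta\varepsilon\|\nu\|_K^2, \tag{A.3}$$
$$\|\Gamma\mu-\Gamma\mu'\|_K\le\theta\|\mu-\mu'\|_K. \tag{A.4}$$

**Proof.** If (A.3) fails for every $r$, it fails along sequences with $\varepsilon_n\to0$, $\mu_n\to\delta_{e_1}$ and $\|\nu_n\|_K=1$. Put $f_n=K\mu_n$ and $g_n=K\nu_n$. By (A.2), $f_n\to f=e^{\lambda_1x_1}$ in $C^2$. By (A.2) and the Arzelà–Ascoli theorem, we may assume that $g_n\to g$ in $C^1$, where $|\nabla g(e_1)|^2\le\lambda_2e^{\lambda_1}$.

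The function $f$ has its only maximum at $e_1$, with Hessian $-\beta I$ for $\beta=\lambda_1e^{\lambda_1}$. The maximizers of $f_n$ therefore tend to $e_1$. After composing $f_n$ and $g_n$ with rotations tending to the identity, we may assume that $e_1$ maximizes $f_n$. This changes neither the limits nor the variance of $g_n$ under the weight $e^{f_n/\varepsilon_n}$. There is $c>0$ such that, for large $n$,
$$f_n(x)-f_n(e_1)\le-c\operatorname{dist}(x,e_1)^2\qquad\text{on }\mathbb S .$$
Near $e_1$ this follows from the convergence of the Hessians, and elsewhere from uniform convergence.

Substitute $x=\exp_{e_1}(\sqrt{\varepsilon_n}\,z)$, where $z\in e_1^\perp$ and $|z|<\pi/\sqrt{\varepsilon_n}$. The Jacobian of $\exp_{e_1}$ at $\sqrt{\varepsilon_n}\,z$ is at most $1$ and tends to $1$. For each $z$,
$$\frac{f_n(x)-f_n(e_1)}{\varepsilon_n}\to-\frac\beta2|z|^2,\qquad \frac{g_n(x)-g_n(e_1)}{\sqrt{\varepsilon_n}}\to\langle\nabla g(e_1),z\rangle .$$
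The first quotient is at most $-c|z|^2$, and the second is at most $C|z|$ in absolute value. A variance is at most the mean square deviation from any constant, so dominated convergence yields
$$\theta<\frac{\int(g_n-g_n(e_1))^2e^{f_n/\varepsilon_n}\,d\omega}{\varepsilon_n\int e^{f_n/\varepsilon_n}\,d\omega}\longrightarrow\frac{|\nabla g(e_1)|^2}{\beta}\le\frac{\lambda_2}{\lambda_1}.$$
This contradicts $\theta>\lambda_2/\lambda_1$ and proves (A.3).

For (A.4), put $\nu=\Gamma\mu-\Gamma\mu'$ and $\mu^s=\mu'+s(\mu-\mu')\in B$. Differentiating $s\mapsto\int K\nu\,d\Gamma\mu^s$ and applying Cauchy–Schwarz and (A.3), we get
$$\|\nu\|_K^2=\frac1\varepsilon\int_0^1\operatorname{Cov}_{\Gamma\mu^s}\big(K\nu,K(\mu-\mu')\big)\,ds\le\theta\|\nu\|_K\|\mu-\mu'\|_K.\qquad\square$$

#### A.1.3 Proof of Proposition 3.2

*Part (i).* Testing $E_\varepsilon$ with the uniform measure on a fixed small cap around $e_1$ shows that $\min E_\varepsilon\le-\frac12e^{\lambda_1}+\frac\gamma2$ for small $\varepsilon$. For $\mu\in\mathcal L$, this bound, $\operatorname{Ent}\ge0$ and Lemma A.1 give
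$$Q+\gamma\le-2E_\varepsilon(\mu)\le\|\mu\|_K^2\le Q+2\Delta_0\,m(\mu)^2. \tag{A.5}$$
This proves (i).

*Part (iii).* By (A.5) and Lemma A.2, there are $\eta>0$ and $\bar\varepsilon\in(0,r]$, depending only on $A$, $d$ and $\gamma$, such that for $\varepsilon<\bar\varepsilon$,
$$\mu\in\mathcal L,\quad m(\mu)>0,\quad\mu\notin B\quad\Longrightarrow\quad\|\mu-\Gamma\mu\|_K\ge\eta. \tag{A.6}$$
The energy is invariant under $x\mapsto-x$, so by (i) it has a minimizer $\bar\mu$ with $m(\bar\mu)>0$. Since $\Gamma\bar\mu=\bar\mu$, (A.6) gives $\bar\mu\in B$. If $\int v\,d\bar\mu=0$, then (A.3) gives
$$\|v\bar\mu\|_K^2=\operatorname{Cov}_{\bar\mu}\big(v,K(v\bar\mu)\big)\le\|v\|_{L^2(\bar\mu)}\sqrt{\theta\varepsilon}\,\|v\bar\mu\|_K,$$
which is (iii).

*Part (ii).* If $\mu\in B$, then (A.4) gives
$$\|\mu-\bar\mu\|_K\le\|\mu-\Gamma\mu\|_K+\theta\|\mu-\bar\mu\|_K .$$
If $\mu\notin B$, then (A.6) applies, while $\|\mu-\bar\mu\|_K\le2e^{\lambda_1/2}$. In both cases,
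$$\|\mu-\bar\mu\|_K\le C\|\mu-\Gamma\mu\|_K .$$

Let $w=d\mu/d\Gamma\mu$. Where $w>0$ we have $\varepsilon\nabla\log w=\varepsilon\nabla\log\rho-\nabla K\mu$, and where $w=0$ we have $\nabla w=0$. For fixed $\varepsilon$, the density of $\Gamma\mu$ lies between two positive constants independent of $\mu$. By (A.2), (A.1) with $q=1$, and Cauchy–Schwarz,
$$\|\mu-\Gamma\mu\|_K\le C\int|w-1|\,d\Gamma\mu\le C\int|\nabla w|\,d\Gamma\mu=C\int|\nabla\log w|\,d\mu\le C\sqrt{D(\mu)} .$$
The last two displays prove (ii). $\square$

### A.2 Proof for §3.2

#### A.2.1 Proof of Lemma 3.3

Freeze the drift $b_t=\nabla K\mu_t+u_{W_t}$. It satisfies $\|b_t\|_{C^k}\le C_k(1+|W_t|)$, and $\mu=\mu^W$ solves the linear equation
$$\partial_tq=\varepsilon\triangle q-\operatorname{div}(qb_t). \tag{A.7}$$

*Part (i).* For $k\in\mathbb Z$, let $\|q\|_{H^k}=\|(1-\triangle)^{k/2}q\|_{L^2(\omega)}$. We have $\|\operatorname{div}(qb)\|_{H^{k-1}}\le C_k\|b\|_{C^{|k|}}\|q\|_{H^k}$. Pairing (A.7) with $q$ in $H^k$ and using Young's inequality gives the a priori estimate
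$$\frac d{dt}\|q\|_{H^k}^2+\varepsilon\|q\|_{H^{k+1}}^2\le C_k(1+|W_t|^2)\|q\|_{H^k}^2. \tag{A.8}$$

By Sobolev embedding, $\mathcal P$ is bounded in $H^{-d}$. A solution bounded in $H^{-d}$ has time derivative in $L^2_tH^{-d-2}$, which justifies (A.8) for $k=-d-1$. Such a solution is therefore determined by its value at a starting time $t_0$. It is then the weak limit of the Galerkin approximations by spherical harmonics, which satisfy (A.8) for every $k$. For these approximations, the sum
$$Y(t)=\sum_{j=0}^n\frac{\varepsilon^j(t-t_0)^j}{j!}\|q_t\|_{H^{j-d}}^2$$
obeys $Y'\le C_n(1+|W_t|^2)Y$, because the derivative of each weight is cancelled by the dissipation from the preceding term. Grönwall's inequality and passage to the limit give
$$\|q_t\|_{H^{n-d}}^2\le C_{n,R}\,(t-t_0)^{-n}\|q_{t_0}\|_{H^{-d}}^2,\qquad 0<t-t_0\le1. \tag{A.9}$$
Apply this to $q=\mu$ with $t_0=\max\{t-1,0\}$. Sobolev embedding gives smoothness and the bound $M$. Absolute continuity in time then follows from (A.7).

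*Part (ii).* Let $q$ solve (A.7) with the smooth positive initial density $e^{\delta\triangle}\mu_0$. By Jensen's inequality, its initial entropy is at most $\operatorname{Ent}(\mu_0)$. The solution stays positive by the maximum principle, so integration by parts gives
$$\operatorname{Ent}(q_t\omega)+\varepsilon\int_0^t\!\!\int\frac{|\nabla q_s|^2}{q_s}\,d\omega\,ds\le\operatorname{Ent}(\mu_0)-\int_0^t\!\!\int q_s\operatorname{div}b_s\,d\omega\,ds .$$
As $\delta\to0$, (A.9) gives $q_s\to\rho_s$ in $C^1$ for each $s>0$. By Fatou's lemma and dominated convergence, the same inequality holds for $\rho$.

With $\zeta_s=\varepsilon\nabla\log\rho_s-\nabla K\mu_s$, this inequality reads
$$\operatorname{Ent}(\mu_t)-\operatorname{Ent}(\mu_0)\le\int_0^t\!\!\int\langle\nabla\log\rho_s,\,u_{W_s}-\zeta_s\rangle\,d\mu_s\,ds .$$
Equation (2.1) also gives
$$\frac d{ds}\tfrac12\|\mu_s\|_K^2=\int\langle\nabla K\mu_s,\,u_{W_s}-\zeta_s\rangle\,d\mu_s .$$
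Consequently,
$$E_\varepsilon(\mu_t)-E_\varepsilon(\mu_0)\le\int_0^t\!\!\int\langle\zeta_s,\,u_{W_s}-\zeta_s\rangle\,d\mu_s\,ds .$$
The claim follows from $\langle\zeta,u-\zeta\rangle\le-\frac14|\zeta|^2+\frac13|u|^2$ and $|u_W|^2\le2C_\sigma|W|^2$. $\square$

#### A.2.2 Proof of Proposition 3.4

**1. An integral bound.** By (3.3) and Lemma 3.3(ii), $\mu_t^W$ stays in $\mathcal L$. By Proposition 3.2(i), the continuous function $t\mapsto m(\mu_t^W)$ never vanishes, so it stays positive. Proposition 3.2(ii) therefore applies at every $t>0$, and
$$\int_0^T\|\mu_t^W-\bar\mu\|_K^2\,dt\le C\int_0^TD(\mu_t^W)\,dt\le C. \tag{A.10}$$

**2. The Hessian norm.** For smooth $v$ with $\int v\,d\bar\mu=0$, set
$$Hv=\varepsilon v-K(v\bar\mu),\qquad N(v)=\int v\,Hv\,d\bar\mu=\varepsilon\|v\|^2-\|v\bar\mu\|_K^2 .$$
Proposition 3.2(iii) gives $(1-\theta)\varepsilon\|v\|^2\le N(v)\le\varepsilon\|v\|^2$. By Cauchy–Schwarz and the Poincaré inequality,
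$$N(v)^2\le\|v\|^2\operatorname{Var}_{\bar\mu}(Hv)\le\frac{N(v)}{(1-\theta)\varepsilon}\cdot\frac{\|\nabla Hv\|^2}{\kappa}.$$
Hence
$$\|\nabla Hv\|^2\ge aN(v). \tag{A.11}$$

**3. The difference of two solutions.** Write $\bar\mu=\bar\rho\,\omega$ and $h=h^W$. Since $\varepsilon\nabla\bar\rho=\bar\rho\,\nabla K\bar\mu$, equation (2.1) becomes
$$\bar\rho\,\partial_th=\operatorname{div}\Big(\bar\rho\,\big[\nabla Hh-h\nabla K(h\bar\mu)-(1+h)u_W\big]\Big).$$
Let $(1+g_t)\bar\mu$ be a second solution, with parameter $V$ and any initial distribution. The difference $v=h-g$ has mean zero and satisfies $\bar\rho\,\partial_tv=\operatorname{div}(\bar\rho\,[\nabla Hv-G])$, where
$$G=v\big(\nabla K(h\bar\mu)+u_W\big)+g\,\nabla K(v\bar\mu)+(1+g)\,u_{W-V}.$$
The operator $H$ is symmetric in $L^2(\bar\mu)$, so
$$\frac d{dt}N(v)=-2\|\nabla Hv\|^2+2\int\langle\nabla Hv,G\rangle\,d\bar\mu\le-\|\nabla Hv\|^2+\|G\|^2 .$$
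By (A.2), $\|\nabla K(h\bar\mu)\|_\infty\le C\|\mu_t^W-\bar\mu\|_K$ and $\|\nabla K(v\bar\mu)\|_\infty\le C\|v\|$. Together with (A.11), this gives, for almost every $t\in[1,T]$,
$$\frac d{dt}N(v)\le\Big[-a+C\big(\|\mu_t^W-\bar\mu\|_K^2+|W_t|^2+\|g_t\|^2\big)\Big]N(v)+C\big(1+\|g_t\|^2\big)|W_t-V_t|^2. \tag{A.12}$$

**4. Two applications of Grönwall's inequality.** First take the stationary solution $g=0$, with parameter $0$. By (A.10) and $\|W\|_{L^2}\le R$, the terms added to $-a$ in (A.12) have integral at most $C$ over $[1,T]$. Also $N(h_1)\le C$ by Lemma 3.3(i). Grönwall's inequality gives (3.5).

Next take $g=h^V$, with $V$ as in the statement. Applying (3.5) to $V$ gives
$$\sup_{1\le t\le T}\|g_t\|^2+\int_1^T\|g_t\|^2\,dt\le C .$$
So the terms added to $-a$ in (A.12) again have integral at most $C$, and the last term is at most $C|W_t-V_t|^2$. This time $v_1=0$, because $W=V$ on $(0,1)$. Grönwall's inequality gives (3.6). $\square$
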